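\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1}\;}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{Two Environments per Round:\\ A Short Proof That Iterative Feature Matching Generalizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic question in domain generalization is how many training environments a learner needs in order to discard spurious features. \citet{chen2021} showed that, in a Gaussian model with $d_s$ spurious dimensions and smoothed covariances, iterative feature matching finds the optimal invariant predictor in $O(\log d_s)$ rounds with high probability. Their proof combines a covering argument with decoupling and concentration inequalities. We give a self-contained proof in under a page. The difference of two fresh covariances is almost surely a nondegenerate form on the remaining spurious directions, and such a form cannot vanish on a subspace of more than half the dimension. The argument also strengthens the theorem: with two or more environments per round, the algorithm succeeds with probability one within $\lfloor\log_2 d_s\rfloor+1$ rounds, and no bound on the covariances is needed.
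\end{abstract}

\section{Introduction}

In domain generalization, a classifier is trained on a few environments and then deployed in new ones. The difficulty is that some features predict the label during training but behave differently afterwards. A common remedy is to learn a representation whose distribution is the same in all training environments, for instance by aligning covariances~\citep{sun2016}.

Such methods can be compared by their \emph{environment complexity}: how many environments they need, given unlimited data from each, to find a predictor that ignores the spurious features. In a linear Gaussian model with $d_s$ spurious dimensions, \citet{rosenfeld2021} showed that Invariant Risk Minimization~\citep{arjovsky2019} needs a number linear in $d_s$. \citet{chen2021} smoothed the covariances in this model and introduced iterative feature matching (IFM). In each round, IFM keeps a largest space of features whose covariances agree on a fresh group of environments. Their main theorem states that, with groups of logarithmic size, IFM finds the optimal invariant predictor in $O(\log d_s)$ rounds with probability $1-\exp(-\Omega(d_s))$.

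The only earlier proof of this theorem that we know is the original one. It bounds the covariance mismatch of a fixed projection from below, using decoupling, the Hanson--Wright inequality and norm estimates for Gaussian matrices. It then takes a union bound over a net of projections and extends the estimate from the net to all projections. The last two spurious dimensions are treated separately.

In this paper, we replace these steps by the observation that one determinant is nonzero. Take two environments from the current group, and restrict the difference of their covariances to the surviving spurious directions. The resulting matrix $M$ is almost surely invertible. If the covariances agree on a subspace $L$, then $M$ maps $L$ injectively into $L^\perp$, so $L$ has at most half the dimension. This handles all subspaces at once, and it remains valid down to dimension one. It yields the theorem with probability one, with an explicit number of rounds, and for any group size of at least two (Theorem~\ref{thm:main}).

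\subsection{Additional related works}

\paragraph{Recovering invariant features from covariances.}
\citet[Appendix~C]{chen2021} and \citet{wang2022} recover the invariant features from two environments by computing the kernel of a covariance difference. We use the same difference. Their results concern a different algorithm and do not give the guarantee for IFM, because a form can vanish on a subspace larger than its kernel, as $x^2-y^2$ does on the line $x=y$. Two ideas in our proof already appear in the analysis of IFM by \citet{chen2021}. Their Lemma~A.1 uses maximality to retain the invariant features, and our Lemma~\ref{lem:keep} is a coordinate-free version of that argument. Their Lemma~A.9 is the one-dimensional case of our Lemma~\ref{lem:halve}.

\paragraph{Stationary subspace analysis.}
Subspaces on which several distributions agree have also been studied for time series~\citep{bunau2009}. The half-dimension bound is a classical fact about totally isotropic subspaces of quadratic forms. \citet[Proposition~3.1]{sundararajan2019} use its exact version, in terms of the signature, for covariance matching. \citet{kiraly2012} and \citet{kiraly2013} use genericity to study how many distributions identify the stationary subspace when all are matched at once. Our contribution is to apply the classical bound to a single pair of environments in each round of IFM.

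\section{Preliminaries}

We have training environments $e\in[E]=\{1,\dots,E\}$, each a distribution $P_e$ of pairs $(X,Y)\in\R^d\times\{\pm1\}$. As in \citet{chen2021}, the learner has infinitely many samples and so knows each $P_e$. A predictor is a unit vector $w\in\R^d$, which outputs $\sgn(w^\top X)$. Its risk for a loss $l$ is
\[
R(w)=\frac1E\sum_{e\in[E]}\E_{P_e}\big[l(w^\top X,Y)\big].
\]
We call a matrix $U$ \emph{orthonormal} if $UU^\top=I$.

Besides linear algebra, the proof uses one elementary fact: a nonzero real polynomial in independent standard Gaussians is almost surely nonzero. This follows from Fubini's theorem by induction on the number of variables, since a nonzero polynomial in one variable has finitely many roots.

\section{Problem setup}
\label{sec:setup}

We use the model of \citet{chen2021}, which builds on that of \citet{rosenfeld2021}. Let $d=r+d_s$ with $r,d_s\ge1$. The label $Y$ is uniform on $\{\pm1\}$. Given $Y$, the invariant features $Z_1\in\R^r$ and the spurious features $Z_2\in\R^{d_s}$ are independent, and in environment $e$,
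\[
Z_1\mid Y\sim\mathcal N(Y\mu_1,\Sigma_1),\qquad
Z_2\mid Y\sim\mathcal N(Y\mu_2^e,\Sigma_2^e),\qquad
X=AZ_1+BZ_2 .
\]
Here $\Sigma_1$ is nonsingular and $S=[A,B]\in\R^{d\times d}$ is a fixed mixing matrix.

\begin{assumption}[Smoothed spurious covariances]
\label{ass:cov}
For each $e$, $\Sigma_2^e=\overline{\Sigma_2^e}+G_eG_e^\top$. The biases $\overline{\Sigma_2^e}$ are arbitrary and fixed, and the matrices $G_e\in\R^{d_s\times d_s}$ are independent with i.i.d.\ standard Gaussian entries.
\end{assumption}

This is Assumption~3.2 of \citet{chen2021}, without their condition $\max_e\|\overline{\Sigma_2^e}\|_2^2\le D$.

A feature $w^\top X$ ignores $Z_2$ exactly when $w$ lies in the \emph{invariant subspace}
\[
N=\ker B^\top .
\]
The model has $r$ invariant dimensions, that is, $\dim N=r$.\footnote{The setup of \citet{chen2021} states a rank condition only on $A$. Their Lemma~A.1 uses that $B$ has rank $d_s$, which is equivalent to $\dim N=r$, and indeed that $S$ is invertible. We need $\dim N=r$ only for the stopping rule. For any $S$, the proof below shows that the retained space equals $N$ within the stated number of rounds. If $\dim N>r$, the test $r_t>r$ simply never ends the loop.}
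An \emph{optimal invariant predictor} $w^*$ is a minimizer of $R$ over the unit vectors of $N$.

For example, take the 0-1 loss, with $S$ invertible and $\mu_1\ne0$. The map $w\mapsto a=A^\top w$ is a bijection from $N$ to $\R^r$, and the accuracy of $w\in N$ is an increasing function of $a^\top\mu_1/\sqrt{a^\top\Sigma_1a}$. By Cauchy--Schwarz, $w^*$ is the normalization of $S^{-\top}[\Sigma_1^{-1}\mu_1;\,0]$. Its accuracy is unaffected by any change in the distribution of $Z_2$ at test time.

\section{Main results}

\subsection{Iterative feature matching algorithm}

Algorithm~\ref{alg} recalls IFM. Ties may be broken by any measurable rule, possibly randomized, that does not look at the groups reserved for later rounds.

\begin{algorithm}[ht]
\caption{Iterative feature matching \citep{chen2021}}
\label{alg}
\begin{algorithmic}[1]
\Require The dimension $r$ and disjoint groups $\cE_1,\cE_2,\dots$ of training environments, fixed in advance.
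\State $t\gets0$, $r_0\gets d$, $\Phi_0\gets I_d$.
\While{$r_t>r$}
  \State $t\gets t+1$.
  \State Choose an orthonormal $U_t\in\R^{r_t\times r_{t-1}}$, with $r_t$ as large as possible, such that
  \Statex \qquad\qquad $\Cov_{P_e}(U_t\Phi_{t-1}X\mid Y)$ is the same for all $e\in\cE_t$.
  \State $\Phi_t\gets U_t\Phi_{t-1}$.
\EndWhile
\State Return $\widehat w=\Phi_t^\top v$, where $v$ minimizes $R(\Phi_t^\top v)$ over unit vectors.
\end{algorithmic}
\end{algorithm}

The algorithm matches covariances, as in the text and proofs of \citet{chen2021}. Their pseudocode displays the second moment without centering. Appendix~\ref{app:center} shows that the guarantee would be false if that quantity alone were matched. If the conditional means are matched as well, centering makes no difference, and our theorem covers this variant too.

\subsection{Two environments per round suffice}

\begin{theorem}[IFM upper bound]
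\label{thm:main}
Let $T=\lfloor\log_2d_s\rfloor+1$. Under Assumption~\ref{ass:cov}, suppose IFM is given at least $T$ groups, each with $|\cE_t|\ge2$. With probability one, it stops after at most $T$ rounds and returns an optimal invariant predictor $\widehat w=w^*$. The same holds if each round is also required to match the conditional means.
\end{theorem}

In particular, $2\lfloor\log_2d_s\rfloor+2$ environments are enough. Theorem~\ref{thm:main} contains Theorem~4.1 of \citet{chen2021}, which asks for groups of size $\tilde\Omega(1)$, hiding logarithms of $D$, $r$ and $d_s$, and allows failure with probability $\exp(-\Omega(d_s))$.

\section{Proof of the main upper bound Theorem~\ref{thm:main}}
\label{sec:proof}

Let $V_t\subseteq\R^d$ be the row space of $\Phi_t$, so that $\dim V_t=r_t$. Let $W_t=B^\top V_t\subseteq\R^{d_s}$ be the space of spurious directions that it uses. Since
\[
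\Cov_{P_e}(X\mid Y)=A\Sigma_1A^\top+B\Sigma_2^eB^\top,
\]
the features given by a subspace $V$ have matching covariances on $\cE_t$ if and only if
\begin{equation}
\label{eq:match}
x^\top(\Sigma_2^e-\Sigma_2^f)\,y=0\qquad\text{for all }x,y\in B^\top V\text{ and all }e,f\in\cE_t .
\end{equation}
Matching the means adds the condition $x^\top(\mu_2^e-\mu_2^f)=0$ for the same $x,e,f$. Every subspace of $V_{t-1}$ is the row space of $U\Phi_{t-1}$ for some orthonormal $U$. So in either variant, $V_t$ is a matching subspace of $V_{t-1}$ of the largest dimension, and whether $V$ matches depends only on $B^\top V$.

The first lemma says that no invariant direction is lost.

\begin{lemma}
\label{lem:keep}
In every round, $N\subseteq V_t$.
\end{lemma}

\begin{proof}
We have $N\subseteq V_0=\R^d$. If $N\subseteq V_{t-1}$, then $V_t+N$ is a subspace of $V_{t-1}$, and it matches because $B^\top(V_t+N)=B^\top V_t$. Maximality gives $V_t+N=V_t$.
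\end{proof}

The second lemma says that each round removes at least half of the spurious directions.

\begin{lemma}
\label{lem:halve}
Almost surely, $\dim W_t\le\frac12\dim W_{t-1}$ in every round.
\end{lemma}

\begin{proof}
Fix $t$ and two distinct environments $e,f\in\cE_t$. Condition on the first $t-1$ rounds and on $G_f$. This fixes $W_{t-1}$, and $G_e$ is still standard Gaussian because the groups are disjoint. Let $k=\dim W_{t-1}$. As $W_t\subseteq W_{t-1}$, we may assume $k\ge1$. Let the columns of $P\in\R^{d_s\times k}$ be an orthonormal basis of $W_{t-1}$, and put
\[
M=P^\top(\Sigma_2^e-\Sigma_2^f)P=P^\top G_eG_e^\top P+C,
\]
where $C=P^\top(\overline{\Sigma_2^e}-\Sigma_2^f)P$ is fixed. Then $\det M$ is a polynomial in the entries of $G_e$. At $G_e=sI$ it equals $\det(s^2I_k+C)$, which is nonzero for large $s$. Hence $M$ is almost surely invertible.

Write $W_t=PL$ for a subspace $L\subseteq\R^k$. Equation~\eqref{eq:match} gives $ML\subseteq L^\perp$. When $M$ is invertible, it follows that
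\[
\dim L=\dim ML\le k-\dim L .
\]
Thus $\dim W_t=\dim L\le k/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:keep} and rank--nullity, $\dim W_t=r_t-r$. By Lemma~\ref{lem:halve}, almost surely $r_t-r\le d_s/2^t$ in every round. Since $2^T>d_s$, the algorithm stops at some $t\le T$ with $r_t=r$, and then $V_t=N$. The matrix $\Phi_t$ is orthonormal, so $v\mapsto\Phi_t^\top v$ maps the unit sphere of $\R^r$ onto the unit sphere of $N$. The last line of IFM therefore minimizes $R$ over the unit vectors of $N$, which is the problem that defines $w^*$.
\end{proof}

\section{Conclusion}

The logarithmic environment complexity of IFM follows from two facts: maximality preserves the invariant features, and an invertible covariance difference halves the spurious ones. Randomness is needed only to make one determinant per round nonzero. Like the original theorem, our result concerns exact matching of population moments. The longer argument of \citet[Lemma~A.3]{chen2021} also gives a numerical lower bound on the mismatch, which ours does not. It would be interesting to see whether estimating the least singular value of $M$ leads to an equally short analysis with finite samples.

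\appendix
\section{Appendix}

The proof of Theorem~\ref{thm:main} does not use this appendix.

\subsection{Larger groups shrink the dimension faster}

On the way to their theorem, \citet[Lemma~5.1]{chen2021} show that groups of size $c$ times a logarithmic factor shrink the spurious dimension by a factor of about $c$. Their theorem uses only $c=2$. For completeness, we show that any group size $m\ge\max\{2,2c-1\}$ achieves the factor $c$. The argument is the standard dimension count for linear spaces on an intersection of quadrics \citep{debarre1998,kiraly2013}.

\begin{proposition}
Under Assumption~\ref{ass:cov}, if round $t$ is run with $|\cE_t|=m\ge2$, then almost surely $r_t-r<\frac{2}{m+1}(r_{t-1}-r)$.
\end{proposition}

\begin{proof}
Condition on the earlier rounds, and take $k=r_{t-1}-r\ge1$ and $P$ as in Lemma~\ref{lem:halve}. The matrices $M_e=P^\top\Sigma_2^eP$, $e\in\cE_t$, are independent translates of $k\times k$ Wishart matrices with $d_s\ge k$ degrees of freedom. They therefore have a joint density on the space of $m$-tuples of symmetric matrices, whose dimension is $n=mk(k+1)/2$.

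Suppose the forms $M_e$ agree on a subspace of dimension $j\ge1$. After a permutation of coordinates, this subspace is the row space of $[I_j,H]$ for some $H\in\R^{j\times(k-j)}$. Fix $f\in\cE_t$. For each $e\ne f$, the equation
\[
[I_j,H]\,(M_e-M_f)\,[I_j,H]^\top=0
\]
expresses the upper left $j\times j$ block of $M_e$ as a polynomial in $H$, $M_f$ and the other blocks of $M_e$. So the tuple lies in the image of one of finitely many polynomial maps from a Euclidean space of dimension
\[
n-(m-1)j(j+1)/2+j(k-j).
\]
A smooth image of a Euclidean space of dimension less than $n$ has measure zero in $\R^n$. Hence, almost surely, $j=r_t-r$ is either zero or satisfies $(m-1)(j+1)\le2(k-j)$. In both cases $(m+1)j<2k$.
\end{proof}

\subsection{Uncentered second moments alone do not suffice}
\label{app:center}

Suppose IFM matched only $\E_{P_e}[\Phi_tXX^\top\Phi_t^\top\mid Y]$. We show that it could then return a spurious predictor, for any group size $2\le m\le d_s$ and with $D$ polynomial in $d_s$.

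Take $r=1$, $S=I$, $\mu_1=\Sigma_1=1$ and $\cE_1=[m]$. Let $u_1,\dots,u_{d_s}$ be the standard basis of $\R^{d_s}$ and let $\lambda=2d_s^3$. Set $\mu_2^1=u_1$ and $\mu_2^e=-u_1$ for $e\ge2$. Choose the positive semidefinite biases
\[
\overline{\Sigma_2^1}=2\lambda I,\qquad
\overline{\Sigma_2^2}=\lambda I,\qquad
\overline{\Sigma_2^e}=\lambda(I+u_1u_e^\top+u_eu_1^\top)\quad(3\le e\le m).
\]
By the Chernoff bound for chi-squared variables, with probability $1-\exp(-\Omega(d_s^2))$ we have $\|G_e\|_F^2\le2d_s^2$ for all $e\in[m]$. On this event, $F_e=G_eG_e^\top-G_2G_2^\top$ satisfies $\|F_e\|_2\le\lambda/d_s$. The second moments $q_e(a,b)=\E_{P_e}[(aZ_1+b^\top Z_2)^2\mid Y]$ obey
\begin{align}
q_1-q_2&=4ab_1+\lambda\|b\|^2+b^\top F_1b,\label{eq:first}\\
q_e-q_2&=2\lambda b_1b_e+b^\top F_eb\qquad(3\le e\le m).\label{eq:rest}
\end{align}
The form~\eqref{eq:first} is positive definite on the hyperplane $a=0$, so every matching subspace has dimension at most one.

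For $x=(x_3,\dots,x_m)\in[-1,1]^{m-2}$, put $b=u_1+\sum_{e=3}^mx_eu_e$. Since $\|b\|^2\le d_s$, the continuous map $x\mapsto\big(-b^\top F_eb/(2\lambda)\big)_{e=3}^m$ sends the cube into itself. By Brouwer's theorem it has a fixed point, at which all the forms~\eqref{eq:rest} vanish. (For $m=2$, take $b=u_1$.) Since $b_1=1$, we can then choose $a$ so that~\eqref{eq:first} vanishes too. The line spanned by $(a,b)$ is thus a matching subspace of the largest dimension. The algorithm may select it and stop with $r_1=r$, although $b\ne0$.

\end{document}
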